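# Gibbs conditioning for long blocks under not very integrable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We condition an independent sample of size $n$ on the event that the empirical mean of an $\mathbb{R}^d$-valued function lies in a given open convex set. The function is only assumed to have some exponential moment, so the entropy minimizers may have a singular part. We prove that:

- for large $n$ and all $k\le n$, the conditional law of $k$ coordinates is within relative entropy $O((k/n)^2\log n)$ of a mixture of i.i.d. laws;
- for $k=n$ and for $k=o(n/\sqrt{\log n})$, errors $O(\log n)$ and $o(1)$ respectively are achieved by mixtures whose components converge to the minimizers of the extended relative entropy, singular part included;
- for one fixed law and infinitely many $n$, the order $(k/n)^2\log n$ is attained for all $2\le k\le n$, and $n/\sqrt{\log n}$ is the exact threshold in total variation;
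- without mixing, no block length tending to infinity is valid for all laws.

The main tool is a de Finetti theorem for all the coordinates of a finite exchangeable sequence. Its error is at most a universal constant times the mutual information between the two halves of the sequence.

**Keywords:** Gibbs conditioning principle, extended relative entropy, generalized I-projection, finite de Finetti theorem, condensation.

**Mathematics Subject Classification:** 60F10, 60G09, 94A17.

## 1. Introduction

Let $R$ be a probability measure on a standard Borel space $\Omega$, let $\varphi:\Omega\to\mathbb{R}^d$ be measurable and let $C\subset\mathbb{R}^d$ be a convex Borel set. We write $X_1,\dots,X_n$ for the coordinates of $\Omega^n$ and put

$$S_n=\sum_{i\le n}\varphi(X_i),\qquad \mathcal{E}_n=\{S_n\in nC\},\qquad P_n=R^{\otimes n}(\,\cdot\mid\mathcal{E}_n).$$

Let $P_{n,k}$ be the law of $(X_1,\dots,X_k)$ under $P_n$. The Gibbs conditioning principle compares $P_{n,k}$ with the $k$-th power of the solution to

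$$\text{minimize } H(Q\mid R)\ \text{ subject to } \int_\Omega\varphi\,dQ\in C, \tag{1.1}$$

where $H$ is the relative entropy.

When $\varphi$ has some exponential moments but not all of them, (1.1) may have no solution, even for a closed $C$. Csiszár [Cs] showed that the minimizing sequences still converge in total variation. Their limit $P_*$ is the generalized I-projection, and it may violate the constraint. Léonard [Lé1] recovered the missing part of the constraint. He extended $H$ to the dual of an Orlicz space, where the minimizers are sums of $P_*$ and of a singular linear form of zero mass.

**The aim of this article.** A fixed number of coordinates cannot detect a form of zero mass, but a long block can. We determine how long a block may be and still look like a mixture of independent samples, with no assumption of steepness or of regularity of the tails. The answer is $k=o(n/\sqrt{\log n})$, and the sampled measures approach the minimizers of [Lé1]. We also show that the whole conditioned sample is within relative entropy $O(\log n)$ of such a mixture.

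**Earlier results.** In this generality, Csiszár [Cs] proved that $H(P_n\mid P_*^{\otimes n})=o(n)$, which settles the case of a fixed $k$. Conditional laws of large numbers involving the singular parts are obtained in [LN] and [Lé2]. Janson [Ja] treats fixed blocks for random allocations with arbitrary weights.

Growing blocks are studied by Diaconis and Freedman [DF3], Dembo and Zeitouni [DZ1] and Dembo and Kuelbs [DK]. They reach $k=o(n)$ in regular situations, where no singular part occurs. In the presence of a singular part, Armendáriz and Loulakis [AL] describe the whole sample under a subexponentiality assumption, which makes one coordinate carry all the excess. Our results require no such assumption, and in the example of Theorem 2.3(a) this description fails.

**A connection with de Finetti's theorem.** For any exchangeable sequence of length $n$, blocks of length $o(\sqrt n)$ are close to mixtures of i.i.d. laws [DF1]. In relative entropy, the error is at most $k(k-1)/(2(n-k+1))$. On a finite alphabet it is of order $(k/n)^2$ times the size of the alphabet, for $k\le n/2$. See [GJK] for both results. Diaconis and Freedman [DF2] collected examples on infinite alphabets for which $k=o(n)$ is enough, and asked for a theory. Berta, Gavalakis and Kontoyiannis [BGK] bound the error by information quantities, with a factor of order $1/(n-k)$. Austin [Au] decomposes measures of small dual total correlation into approximate products in a transportation distance.

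Theorem 3.1 below gives the error $(k/n)^2$ times the mutual information between the two halves of the sequence, up to a universal constant. It holds on any standard Borel alphabet and up to $k=n$.

The plan of the paper is given after the statements, in Section 2.

## 2. Motivations and description of the main results

Let $\Gamma(y)=\log\int e^{\langle y,\varphi\rangle}dR$ and let $\Gamma^*$ be its convex conjugate. Our assumptions are

$$\int_\Omega e^{\lambda|\varphi|}\,dR<\infty\quad\text{for some }\lambda>0, \tag{2.1}$$

$$\text{the interior of } C \text{ meets } \operatorname{dom}\Gamma^*. \tag{2.2}$$

In the terminology of [Lé1], (2.1) says that $\varphi$ is *not very integrable*. Condition (2.2) holds for every open convex $C$ such that some $\mathcal{E}_n$ has positive probability. Indeed, $P_{n,1}$ then has finite entropy and satisfies the constraint.

Put $\iota=\inf_C\Gamma^*$. By convexity and (2.2), this is also the infimum over the interior and over the closure of $C$. Cramér's theorem [DZ2] gives

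$$\lim_{n\to\infty}\frac1n\log R^{\otimes n}(\mathcal{E}_n)=-\iota. \tag{2.3}$$

The relative interiors of $C$ and $\operatorname{dom}\Gamma^*$ intersect. By Fenchel's duality theorem ([Ro], Theorem 31.1), some $y_*\in\mathbb{R}^d$ satisfies $\inf_{x\in C}\langle y_*,x\rangle-\Gamma(y_*)=\iota$. The generalized I-projection is

$$P_*=e^{\langle y_*,\varphi\rangle-\Gamma(y_*)}\cdot R.$$

For a probability measure $Q$ of finite entropy, let $d_C(Q)$ be the distance from $\int\varphi\,dQ$ to $C$. Then

$$0\le H(Q\mid P_*)\le H(Q\mid R)-\iota+|y_*|\,d_C(Q). \tag{2.4}$$

**Definition 2.1.** *A sequence $(Q_n)$ of random probability measures on $\Omega$ is a* random minimizing sequence *if $\mathbb{E}|H(Q_n\mid R)-\iota|\to0$ and $\mathbb{E}\,d_C(Q_n)\to0$.*

*A* mixture *on $\Omega^k$ is a law $\mathbb{E}Q^{\otimes k}$, where $Q$ is a random probability measure. For a law $P$ on $\Omega^k$, we write $\Delta(P)$ for the infimum of $H(P\mid M)$ over all mixtures $M$.*

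It is shown in Section 6 that random minimizing sequences converge to the set of minimizers of the extended relative entropy.

**Theorem 2.2.** *Assume (2.1) and (2.2). There is a constant $c=c(R,\varphi,C)$ such that the following statements hold, the inequalities being valid for all large $n$.*

*(a) For all $1\le k\le n$,*
$$\Delta(P_{n,k})\le c\,(k/n)^2\log n.$$

*(b) There is a random minimizing sequence such that $\int\varphi\,dQ_n\in C$ almost surely and*
$$H(P_n\mid\mathbb{E}Q_n^{\otimes n})\le c\log n,\qquad \big|\log R^{\otimes n}(\mathcal{E}_n)+n\,\mathbb{E}H(Q_n\mid R)\big|\le c\log n.$$

*(c) If $k_n=o(n/\sqrt{\log n})$, there is a random minimizing sequence such that*
$$H(P_{n,k_n}\mid\mathbb{E}Q_n^{\otimes k_n})\to0.$$

*(d) For every permutation invariant event $F\subset\Omega^n$,*
$$P_n(F)\le n^c\,\sup\Big\{Q^{\otimes n}(F)\,;\ \int\varphi\,dQ\in C\Big\}^{1/1164}.$$

By (d), a symmetric event whose probability is superpolynomially small, uniformly over the i.i.d. laws satisfying the constraint, remains so under $P_n$. We have not tried to optimize the numerical constants.

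The next result shows that the logarithm and the mixing are both necessary. We write $\|P-M\|=\sup_F|P(F)-M(F)|$.

**Theorem 2.3.** *Let $\Omega=\{0,1,2,\dots\}$, $\varphi(\omega)=\omega$ and $C=[1,\infty)$.*

*(a) There are a law $R$ satisfying (2.1) and (2.2) and an infinite set of integers $\mathcal{N}$ such that*
$$\Delta(P_{n,k})\ge\tfrac1{30}(k/n)^2\log n\qquad\text{for all } n\in\mathcal{N},\ 2\le k\le n.$$
*Moreover, if $k_n\le n$ and $k_n\sqrt{\log n}/n\to\infty$, then $\inf_M\|P_{n,k_n}-M\|\to1$ along $\mathcal{N}$, the infimum being over all mixtures.*

*(b) For every sequence $k_n\to\infty$ with $k_n\le n$, there is a law $R$ satisfying (2.1) and (2.2) such that*
$$\limsup_{n\to\infty}\ \inf_Q\|P_{n,k_n}-Q^{\otimes k_n}\|\ge 1/2,$$
*the infimum being over all nonrandom probability measures.*

**Comments.** In (a), the singular part is carried by a number of coordinates of order $\log n$. They have different values, and each value is forced to occur exactly once. An independent sample which contains many more than $\sqrt{\log n}$ of these values repeats one of them with high probability.

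We always have $\lfloor n/k\rfloor H(P_{n,k}\mid Q^{\otimes k})\le H(P_n\mid Q^{\otimes n})$. Hence (b) shows that Csiszár's estimate $o(n)$ admits no general improvement with a single product law. By Theorem 2.2(b), mixing brings it down to $O(\log n)$.

**Outline of the paper.** Section 3 deals with general exchangeable laws. In Section 4 we estimate the mutual information between the halves of a conditioned sample. Theorem 2.2 is proved in Section 5, with versions for exact constraints and for thin shells around arbitrary sets. Section 6 identifies the limits of the random minimizing sequences. Theorem 2.3 is proved in Section 7.

## 3. Approximation of an exchangeable law

Let $X=(X_1,\dots,X_n)$, $n\ge2$, have an exchangeable law $P$, with $k$-th marginal $P^{(k)}$. We denote mutual information by $I$ and put

$$m=\lfloor n/2\rfloor,\quad A=\{1,\dots,m\},\quad B=\{m+1,\dots,n\},\quad D(P)=I(X_A;X_B).$$

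For a proper subset $J$ of $\{1,\dots,n\}$, let $\Pi_J=\Pi_J(X_J)$ be the conditional law of $X_i$ given $X_J$. It does not depend on $i\notin J$. We write $[p]=\{1,\dots,p\}$.

**Theorem 3.1.** *Suppose that $D=D(P)$ is finite.*

*(a) There is a random exchangeable law $\widetilde P$, with one-coordinate marginal $Q$, such that*
$$\mathbb{E}\widetilde P=P,\qquad \mathbb{E}H(\widetilde P\mid P)\le2D,\qquad \mathbb{E}H(\widetilde P\mid Q^{\otimes n})\le582\,D.$$
*In particular, $H(P\mid\mathbb{E}Q^{\otimes n})\le582\,D$.*

*(b) For integers $1\le k\le r\le n/4$, there is $p\in[r,2r)$ such that*
$$H\big(P^{(k)}\mid\mathbb{E}\Pi_{[p]}^{\otimes k}\big)\le\frac{k^2}{2r^2}D.$$

*(c) For all $1\le k\le n$, $\Delta(P^{(k)})\le10^4(k/n)^2D$.*

The proof of (b) conditions on some of the coordinates. This device comes from [Mo] and [RT], and is used for de Finetti theorems in [BH] and [BGK]. It gives no approximation of the coordinates on which one conditions. To reach the whole sequence in (a), we condition instead on conditionally independent copies of the two halves. Such copies are a familiar tool for information inequalities [ZY].

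Besides the chain rule, joint convexity and data processing, we use three standard facts. Here $\mathcal{L}$ denotes a conditional law. If the measure $\beta_U$ is a function of $U$, then

$$\mathbb{E}H(\mathcal{L}(Z\mid U,U')\mid\beta_U)=I(Z;U'\mid U)+\mathbb{E}H(\mathcal{L}(Z\mid U)\mid\beta_U). \tag{3.1}$$

If all the one-coordinate marginals of a law $\alpha$ on $\Omega^n$ equal $Q$, then

$$H(\alpha\mid Q'^{\otimes n})=H(\alpha\mid Q^{\otimes n})+nH(Q\mid Q'). \tag{3.2}$$

Finally, the entropy inequality reads

$$\int f\,d\alpha\le H(\alpha\mid\beta)+\log\int e^f\,d\beta. \tag{3.3}$$

Let $h$ be the Hellinger distance, $h(\alpha,\beta)^2=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. It satisfies $h^2\le H$.

**Lemma 3.2.** *Put $b_j=I(X_{j+1};X_{j+2}\mid X_{[j]})$ for $0\le j\le n-2$. Then*
$$D=\sum_{j}\min(j+1,\,n-1-j)\,b_j. \tag{3.4}$$
*If $J$ and $K$ are disjoint, $|J|=p$ and $|K|=k\ge1$, then*
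$$\mathbb{E}H\big(\mathcal{L}(X_K\mid X_J)\mid\Pi_J^{\otimes k}\big)=\sum_{i=0}^{k-2}(k-1-i)\,b_{p+i}. \tag{3.5}$$
*Moreover,*
$$\mathbb{E}\,h(\Pi_A,\Pi_B)^2\le64D/n. \tag{3.6}$$

*Proof.* For $J\subset J'$ and $i\notin J'$, the chain rule and exchangeability give

$$\mathbb{E}H(\Pi_{J'}\mid\Pi_J)=I(X_i;X_{J'\setminus J}\mid X_J)=\sum_{|J|\le j<|J'|}b_j. \tag{3.7}$$

Another use of the chain rule gives $D=\sum_{0\le i<m}\sum_{0\le i'<n-m}b_{i+i'}$, which is (3.4).

The left side of (3.5) is the sum, over the coordinates of $K$, of the conditional information given $X_J$ between that coordinate and the preceding ones. So (3.5) also follows from (3.7).

For (3.6), choose $A_0\subset A$ and $B_0\subset B$ of size $\lfloor n/4\rfloor$, and consider the chain

$$A\supset A_0\subset A_0\cup B_0\supset B_0\subset B.$$

All these sets have sizes between $\lfloor n/4\rfloor$ and $n-m$. For $\lfloor n/4\rfloor\le j<n-m$, the coefficient of $b_j$ in (3.4) is at least $n/4$. By (3.7), $\mathbb{E}h(\Pi_J,\Pi_{J'})^2\le4D/n$ for each of the four links $(J,J')$. The triangle inequality for $(\mathbb{E}h^2)^{1/2}$ gives (3.6). ■

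*Proof of Theorem 3.1.*

*Proof of (a).* Given $X$, draw independently $Y_A$ from $\mathcal{L}(X_A\mid X_B)$ and $Y_B$ from $\mathcal{L}(X_B\mid X_A)$. Both $(Y_A,X_B)$ and $(X_A,Y_B)$ have law $P$, and

$$Y_B,\ X_A,\ X_B,\ Y_A$$

is a Markov chain. Put $W=(Y_A,Y_B)$, $Q'=\Pi_A(Y_A)$ and $Q''=\Pi_B(Y_B)$. As $Y_A$ and $Y_B$ are independent given $X$,

$$I(X;W)\le I(X;Y_A)+I(X;Y_B)=2D. \tag{3.8}$$

*Step 1: one law for each half.* By (3.5) and (3.4),

$$\mathbb{E}H\big(\mathcal{L}(X_B\mid Y_A)\mid Q'^{\otimes B}\big)=\sum_{j\ge m}(n-1-j)b_j\le D.$$

In the same way, $\mathbb{E}H(\mathcal{L}(X_A\mid Y_B)\mid Q''^{\otimes A})\le D$. Let $\beta=Q''^{\otimes A}\otimes Q'^{\otimes B}$. We apply the chain rule, taking $X_B$ first, and then (3.1) to each of the two terms. This gives

$$\mathbb{E}H(\mathcal{L}(X\mid W)\mid\beta)\le2D+I(X_B;Y_B\mid Y_A)+I(X_A;X_B,Y_A\mid Y_B).$$

The first information is at most $I(Y_B;X_B,Y_A)$. The sum of the two is therefore at most $I(X_A,Y_B;X_B,Y_A)$, which equals $D$ by the Markov property. Hence

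$$\mathbb{E}H(\mathcal{L}(X\mid W)\mid\beta)\le3D. \tag{3.9}$$

*Step 2: the same law for both halves.* Consider the sequence

$$Q',\quad \Pi_B(X_B),\quad \Pi_A(X_A),\quad Q''.$$

Up to order, each consecutive pair has the law of $(\Pi_A,\Pi_B)$. By (3.6), $\mathbb{E}h(Q',Q'')^2\le576D/n$.

Let $Q^\circ=(Q'+Q'')/2$, and let $q',q''$ be the densities of $Q',Q''$ with respect to $Q^\circ$. Then

$$\int q'\,dQ'=\int q''\,dQ''=1+\int\frac{(q'-q'')^2}{2(q'+q'')}\,dQ^\circ\le1+h(Q',Q'')^2.$$

Applying (3.3) to $f=\log(d\beta/d(Q^\circ)^{\otimes n})$, we get for every law $\alpha$

$$H(\alpha\mid(Q^\circ)^{\otimes n})\le2H(\alpha\mid\beta)+n\,h(Q',Q'')^2.$$

Together with (3.9), this yields

$$\mathbb{E}H\big(\mathcal{L}(X\mid W)\mid(Q^\circ)^{\otimes n}\big)\le582\,D. \tag{3.10}$$

*Step 3: symmetrization.* Let $\widetilde P$ be the average of $\mathcal{L}(X\mid W)$ over all permutations of the coordinates. This averaging fixes $P$ and $(Q^\circ)^{\otimes n}$, and it does not increase relative entropy. So $\mathbb{E}\widetilde P=P$, and (3.8) gives $\mathbb{E}H(\widetilde P\mid P)\le2D$. The bound on $\mathbb{E}H(\widetilde P\mid Q^{\otimes n})$ follows from (3.10) and (3.2). The last statement of (a) follows by joint convexity.

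*Proof of (b).* We average (3.5) over $p=r,\dots,2r-1$. Only indices $r\le j\le3r-3$ occur, and their coefficients in (3.4) are at least $r$. The average is thus at most

$$\frac{k(k-1)}{2r}\sum_{r\le j\le3r-3}b_j\le\frac{k^2}{2r^2}D.$$

Choose a $p$ for which (3.5) does not exceed this average, and use joint convexity.

*Proof of (c).* If $k\le n/4$, apply (b) with $r=\lfloor n/4\rfloor\ge n/8$. Otherwise, take marginals in (a) and note that $16\cdot582<10^4$. ■

**Remark.** Part (a) has a converse. Let $M=\int Q^{\otimes n}\pi(dQ)$ with $H(P\mid M)<\infty$, and let $f$ be a symmetric version of $dP/dM$. Put $z(Q)=\int f\,dQ^{\otimes n}$, $\pi'=z\cdot\pi$ and $P_Q=f\cdot Q^{\otimes n}/z(Q)$. Then $P=\int P_Q\,\pi'(dQ)$ and

$$\int D(P_Q)\,d\pi'\le\int H(P_Q\mid Q^{\otimes n})\,d\pi'=H(P\mid M)-H(\pi'\mid\pi)\le H(P\mid M).$$

So a law which is close to a mixture is always an average of exchangeable laws with weakly dependent halves.

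## 4. The information between the two halves

In this section (2.1) is in force. For $\mathcal{E}=\{S_n\in K\}$, with $K$ a Borel set, we write $\mathcal{E}^\delta=\{\operatorname{dist}(S_n,K)\le\delta\}$.

**Lemma 4.1.** *Let $0<\delta\le1$. Let $P$ be an exchangeable law carried by $\mathcal{E}$, with $\eta=H(P\mid R^{\otimes n})<\infty$. Then*
$$D(P)\le2d\log\frac{c_1(n+\eta)}{\delta}+\eta+\log R^{\otimes n}(\mathcal{E}^\delta),$$
*where $c_1$ depends only on $R$ and $\varphi$.*

*Proof.* Cut $\mathbb{R}^d$ into a grid of cubes of diameter $\delta/2$. Let $V\in\mathbb{Z}^{2d}$ record the two cubes which contain $\sum_{i\in A}\varphi(X_i)$ and $\sum_{i\in B}\varphi(X_i)$. With $\operatorname{Ent}$ the Shannon entropy under $P$,

$$D(P)\le\operatorname{Ent}(V)+I(X_A;X_B\mid V).$$

By (3.3), $\sum_i\int|\varphi(X_i)|\,dP$ is at most a constant times $n+\eta$. Comparison with a two-sided geometric law shows that $\operatorname{Ent}(Z)\le\log(9(1+\mathbb{E}|Z|))$ for any integer-valued $Z$. Hence $\operatorname{Ent}(V)\le2d\log(c_1(n+\eta)/\delta)$.

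Under $R^{\otimes n}$, the two halves are independent given $V$. Therefore

$$I(X_A;X_B\mid V)\le\mathbb{E}H\big(P(\cdot\mid V)\mid R^{\otimes n}(\cdot\mid V)\big)=\eta-H\big(P\circ V^{-1}\mid R^{\otimes n}\circ V^{-1}\big).$$

Every level set of $V$ which meets $\mathcal{E}$ is contained in $\mathcal{E}^\delta$. So the last relative entropy is at least $-\log R^{\otimes n}(\mathcal{E}^\delta)$. ■

For a convex constraint, the enlargement of the event costs at most a power of $n$.

**Lemma 4.2.** *Assume (2.2), and that the law of $\varphi$ is not carried by an affine hyperplane. Then there is $c_2$ such that $R^{\otimes n}(\mathcal{E}_n^1)\le n^{c_2}R^{\otimes n}(\mathcal{E}_n)$ for all large $n$.*

*Proof.* We move a configuration of $\mathcal{E}_n^1$ into $\mathcal{E}_n$ by changing a bounded number of coordinates.

The set $C$ contains a closed ball, with centre $x_o$ and radius $\rho>0$. By (2.1), there is $a$ such that $R^{\otimes n}(|S_n/n-x_o|>a)\le e^{-n(\iota+1)}$ for all $n$. Take affinely independent points $z_0,\dots,z_d$ in the support of the law of $\varphi$. Their differences generate a lattice $\Lambda$, and every point of $\mathbb{R}^d$ is within some fixed distance $\kappa$ of $\Lambda$. Put $t=(\kappa+3)/\rho$.

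There are finitely many $v\in\Lambda$ with $|v|\le ta+\kappa$. We write each of them as

$$v=\sum_{l=1}^q\big(z_{\beta(v,l)}-z_{\alpha(v,l)}\big),$$

with the same $q\ge1$ for all $v$, adding null terms if necessary. The sets $\Omega_j=\{|\varphi-z_j|\le1/(2q)\}$ have positive measure under $R$, and hence under $P_*$.

Let $G_n$ be the event that each $\Omega_j$ contains at least $q$ coordinates. Then $P_*^{\otimes n}(G_n^c)$ is exponentially small. By the definition of $y_*$,

$$R^{\otimes n}(\mathcal{E}_n^1\cap G_n^c)\le e^{-n\iota+|y_*|}P_*^{\otimes n}(G_n^c).$$

In view of (2.3), for large $n$ the event

$$F_n=\mathcal{E}_n^1\cap G_n\cap\{|S_n/n-x_o|\le a\}$$

has at least half the probability of $\mathcal{E}_n^1$.

For $v$ as above and distinct indices $\mathbf{i}=(i_1,\dots,i_q)$, let $F_{v,\mathbf{i}}$ be the part of $\mathcal{E}_n^1$ on which

$$|v-t(x_o-S_n/n)|\le\kappa\quad\text{and}\quad X_{i_l}\in\Omega_{\alpha(v,l)}\ \text{ for all } l.$$

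These $O(n^q)$ events cover $F_n$. Take a configuration in $F_{v,\mathbf{i}}$ and a point $s\in nC$ with $|S_n-s|\le2$. Replace each $X_{i_l}$ by any point of $\Omega_{\beta(v,l)}$. For $n\ge t$, the new sum has the form

$$(1-t/n)\,s+t\,(x_o+e/t),\qquad |e|\le\kappa+3.$$

It belongs to $(n-t)C+tC=nC$.

Resampling the coordinates $\mathbf{i}$ independently from $R$ preserves $R^{\otimes n}$. It follows that

$$R^{\otimes n}(\mathcal{E}_n)\ge R^{\otimes n}(F_{v,\mathbf{i}})\,\min_jR(\Omega_j)^q.$$

Summing over $v$ and $\mathbf{i}$ completes the proof. ■

**Proposition 4.3.** *Assume (2.2). There is $c_3$ such that, for all large $n$ and every permutation invariant event $F$ with $P_n(F)>0$,*
$$D\big(P_n(\cdot\mid F)\big)\le c_3\log n-2\log P_n(F).$$
*In particular, $D(P_n)\le c_3\log n$.*

*Proof.* The affine hull of the support of the law of $\varphi$ contains $\operatorname{dom}\Gamma^*$. Replacing $\mathbb{R}^d$ by this hull, and $C$ by its trace, preserves $P_n$ and (2.2). If the hull is a point, then $P_n=R^{\otimes n}$ and the left side is at most $-\log P_n(F)$. Otherwise Lemma 4.2 applies.

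Put $\theta=-\log P_n(F)$. We use Lemma 4.1 with $\delta=1$ and $\eta=\theta-\log R^{\otimes n}(\mathcal{E}_n)$. By (2.3) and Lemma 4.2, for large $n$ it gives the bound

$$2d\log\big(c_1(\iota+2)n\big)+2d\theta/n+\theta+c_2\log n.$$

This has the required form when $n\ge2d$. ■

## 5. The conditioned sample

*Proof of Theorem 2.2.* Part (a) follows from Theorem 3.1(c) and Proposition 4.3.

*Proof of (b).* Let $\widetilde P$ and $Q_n$ be given by Theorem 3.1(a) for $P=P_n$. The first inequality follows from Proposition 4.3. Computing $\mathbb{E}H(\widetilde P\mid R^{\otimes n})$ once by (3.1) and once by (3.2), we obtain

$$-\log R^{\otimes n}(\mathcal{E}_n)+\mathbb{E}H(\widetilde P\mid P_n)=\mathbb{E}H(\widetilde P\mid Q_n^{\otimes n})+n\,\mathbb{E}H(Q_n\mid R).$$

This gives the second inequality. In particular, $Q_n$ has finite entropy almost surely, so that it integrates $\varphi$.

Since $\mathbb{E}\widetilde P=P_n$, the law $\widetilde P$ is almost surely carried by $\mathcal{E}_n$. A convex subset of $\mathbb{R}^d$ contains the mean of any integrable law that it carries. Hence

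$$\int\varphi\,dQ_n=\int (S_n/n)\,d\widetilde P\in C.$$

By (2.4), $H(Q_n\mid R)\ge\iota$. By (2.3), $\mathbb{E}H(Q_n\mid R)\to\iota$. So $(Q_n)$ is a random minimizing sequence.

*Proof of (c).* Choose integers $r_n=o(n)$ with $k_n\sqrt{\log n}=o(r_n)$. Theorem 3.1(b) provides $p=p_n<2r_n$ such that $Q_n=\Pi_{[p]}$ satisfies $H(P_{n,k_n}\mid\mathbb{E}Q_n^{\otimes k_n})\to0$. It remains to check that $(Q_n)$ is minimizing.

The chain rule and (3.2) give $(n-p)\,\mathbb{E}H(Q_n\mid R)\le H(P_n\mid R^{\otimes n})$. Therefore $\limsup\mathbb{E}H(Q_n\mid R)\le\iota$. Next, under $P_n$,

$$S_p+(n-p)\int\varphi\,dQ_n=\mathbb{E}(S_n\mid X_{[p]})\in nC.$$

This implies $\mathbb{E}\,d_C(Q_n)\le(2p/n)\int|\varphi|\,dP_{n,1}$. The last integral is bounded in $n$, by (3.2), (3.3) and (2.3). So $\mathbb{E}\,d_C(Q_n)\to0$. Finally, the right side of (2.4) is nonnegative and its expectation tends to zero. Hence $\mathbb{E}|H(Q_n\mid R)-\iota|\to0$.

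*Proof of (d).* We may assume $P_n(F)>0$. Apply Theorem 3.1(a) to $P=P_n(\cdot\mid F)$. As in (b), the resulting $Q$ satisfies the constraint almost surely. Since $P(F)=1$,

$$-\log\mathbb{E}Q^{\otimes n}(F)\le H(P\mid\mathbb{E}Q^{\otimes n})\le582\,\big(c_3\log n-2\log P_n(F)\big).$$

Rearranging gives (d). ■

**Exact constraints and thin shells.** The estimate of Theorem 2.2(a) extends to constraints which are thin or not convex.

**Theorem 5.1.** *Let $n\ge2$ and $1\le k\le n$.*

*(a) Suppose that $\varphi$ takes its values in $\{0,1,2,\dots\}^d$, with no integrability assumption. If $R^{\otimes n}(S_n=s)>0$, then $P=R^{\otimes n}(\cdot\mid S_n=s)$ satisfies*
$$\Delta(P^{(k)})\le10^4(k/n)^2\sum_{j\le d}\log(1+s_j).$$

*(b) Assume (2.1). Let $a>0$ and let $K$ be a Borel set with $R^{\otimes n}(\operatorname{dist}(S_n,K)\le1)\ge e^{-an}$. For every $r\in[1,2]$ outside a set of Lebesgue measure at most $a/n$, the law $P=R^{\otimes n}(\cdot\mid\operatorname{dist}(S_n,K)\le r)$ satisfies*
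$$\Delta(P^{(k)})\le c\,(k/n)^2\log n,$$
*where $c$ depends only on $R$, $\varphi$ and $a$.*

Part (a) covers random allocations and the canonical measures of zero-range processes, uniformly in the weights.

*Proof.* (a) The halves are independent given $S_m$, which takes at most $\prod_j(1+s_j)$ values. So $D(P)\le\sum_j\log(1+s_j)$, and Theorem 3.1(c) applies.

(b) On $[1,\infty)$, the function $g(r)=\log R^{\otimes n}(\operatorname{dist}(S_n,K)\le r)$ is nondecreasing, with values in $[-an,0]$. With $\delta=n^{-2}$,

$$\int_1^2\big(g(r+\delta)-g(r)\big)\,dr\le a/n.$$

Thus $g(r+\delta)-g(r)\le1$ outside a set of measure at most $a/n$. For these $r$, Lemma 4.1 gives $D(P)=O(\log n)$. We conclude with Theorem 3.1(c). ■

## 6. Extended relative entropy

Let $L_\tau$ be the Orlicz space over $R$ associated with $\tau(s)=e^{|s|}-|s|-1$, and let $L_\tau'$ be its dual. By (2.1), the components of $\varphi$ belong to $L_\tau$. The extended relative entropy of [Lé1] can be written

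$$\overline H(\ell\mid R)=\sup_{u\in L_\tau}\Big\{\langle\ell,u\rangle-\log\int e^u\,dR\Big\},\qquad\ell\in L_\tau'.$$

A probability measure of finite entropy defines an element of $L_\tau'$, at which $\overline H=H$. Let $\mathcal{M}$ be the set of solutions to

$$\text{minimize }\overline H(\ell\mid R)\ \text{ subject to }\langle\ell,\varphi\rangle\in\operatorname{cl}C.$$

**Proposition 6.1.** *Assume (2.1) and (2.2), and let $(Q_n)$ be a random minimizing sequence. Then $\mathbb{E}H(Q_n\mid P_*)\to0$. For every $\sigma(L_\tau',L_\tau)$-open set $U\supset\mathcal{M}$, we have $Q_n\in U$ outside an event whose probability tends to zero.*

*Proof.* The first statement follows from (2.4). For the second one, put

$$\mathcal{K}_\varepsilon=\big\{\ell\,;\ \overline H(\ell\mid R)\le\iota+\varepsilon,\ \operatorname{dist}(\langle\ell,\varphi\rangle,C)\le\varepsilon\big\}.$$

This set is $\sigma(L_\tau',L_\tau)$-closed. It is norm bounded, because $\int e^u\,dR$ is bounded on the unit ball of $L_\tau$. So it is compact. For $\varepsilon>0$, it contains $Q_n$ with probability tending to one, and in particular it is nonempty.

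The decreasing intersection $\mathcal{K}_0$ is therefore nonempty. Since $\overline H(\ell\mid R)\ge\Gamma^*(\langle\ell,\varphi\rangle)$, we have $\mathcal{K}_0=\mathcal{M}$. By compactness, $U$ contains $\mathcal{K}_\varepsilon$ for some $\varepsilon>0$. ■

**Comments.** The elements of $\mathcal{M}$ have the form $P_*+\ell^s$, where $\ell^s$ is nonnegative and singular (see [Lé1], [Lé2]). If $\int\varphi\,dP_*\notin\operatorname{cl}C$, then $\ell^s\ne0$. The measures $Q_n$ of Theorem 2.2 thus converge to $P_*$ on bounded functions, while on $L_\tau$ they retain a singular part.

## 7. Two variations on Csiszár's example

In Csiszár's example ([Cs], and [Lé1], Section 10), the density of $R$ is an exponential multiplied by a weight with a finite first moment. We keep this form and take a lacunary weight, in the spirit of the examples of [Ja]. Let

$$R(\{\omega\})\propto e^{-\omega}w(\omega),\qquad w(0)=1,\qquad\sum_\omega\omega\,w(\omega)\le1/2,$$

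with $w(2)>0$. Then (2.1) holds, and so does (2.2) for $C=[1,\infty)$. With $\psi(s)=e^{-s}\mathbf{1}_{\{s\ge0\}}$,

$$P_n(\omega_1,\dots,\omega_n)\propto\psi(S_n-n)\prod_iw(\omega_i). \tag{7.1}$$

**The common construction.** We start from $w=\delta_0+\frac18\delta_2$ and add finitely many atoms at each stage. At a given stage, $|w|$ is the total mass of the current weight, $\nu=w/|w|$, and $\mu<1/2$ is the mean of $\nu$. The law $\nu$ is nondegenerate and has finite support. We write $\xi_j$ for a sum of $j$ independent variables of law $\nu$, minus $j\mu$. The weights (7.1) are divided by $|w|^n$.

The new atoms depend on an integer $n$, which is taken very large. Their total mass and first moment will tend to zero as $n\to\infty$. So the first moment of $w$ can be kept below $1/2$. Since $\psi\le1$, we can also make the total effect of all later stages on $P_n$ as small as we wish in total variation. It is therefore enough to study one stage, as $n\to\infty$.

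The first example rests on the following arithmetic fact. Similar examples show that the logarithmic bounds for integer cones in [ES] are needed.

**Lemma 7.1.** *Let $T=(L+1)2^L-1$. The only solution in nonnegative integers of*
$$\sum_{i=1}^Lc_i\,(2^L+2^{i-1})=T$$
*is $c=(1,\dots,1)$.*

*Proof.* Put $|c|=\sum_ic_i$. As $(L+1)2^L>T$, we have $|c|\le L$. The number $\sum_ic_i2^{i-1}$ is congruent to $-1$ modulo $2^L$, so it has at least $L$ binary digits equal to one. A sum of $|c|$ powers of two has at most $|c|$ such digits, with equality only if the powers are distinct. ■

*Proof of Theorem 2.3(a).*

*Step 1: the new atoms.* Let $L=\lfloor\frac1{10}\log_2n\rfloor$, let $T$ be as in Lemma 7.1 and let $u=\lceil(1-\mu)n/T\rceil$. For large $n$, we have $T\le n^{0.11}$ and $u\ge n^{0.89}$. We add the atoms

$$t_i=u\,(2^L+2^{i-1}),\qquad1\le i\le L,$$

each with weight $|w|n^{-2}$. Their total mass and first moment are $O(1/n)$.

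Consider the configurations in which each $t_i$ occurs $c_i$ times, and put $T_c=\sum_ic_i(2^L+2^{i-1})$. Their total weight is

$$Z_c=\frac{n!\;n^{-2|c|}}{(n-|c|)!\prod_ic_i!}\ \mathbb{E}\,\psi\big(u(T_c-T)+\gamma-\mu|c|+\xi_{n-|c|}\big),$$

where $\gamma=uT-(1-\mu)n\in[0,T]$.

By the central limit theorem, $\xi_{n-L}\in[L,n^{0.6}]$ with probability at least $1/4$ for large $n$. Hence

$$Z_{(1,\dots,1)}\ge\tfrac14n^{-2L}e^{-T-n^{0.6}}\ge e^{-3n^{0.6}}.$$

For any other $c$, Lemma 7.1 gives $T_c\ne T$.

- If $T_c<T$, the argument of $\psi$ is at most $-u+T+\xi_{n-|c|}$.
- If $T_c>T$, it is at least $u-1-T+\xi_{n-|c|}$, because $|c|\le T_c$.

So, unless $|\xi_{n-|c|}|\ge u/3$, this argument is negative or at least $u/2$. By Hoeffding's inequality, the expectation in $Z_c$ is at most $e^{-n^{0.7}}$ for large $n$, uniformly in $c$. The coefficients in front of the expectations add up to $(1+Ln^{-2})^n\le2$.

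Let $G$ be the event that each $t_i$ occurs exactly once. We have shown that, if $n$ is large and the later stages are small enough,

$$P_n(G)\ge1-n^{-4}. \tag{7.2}$$

We let $\mathcal{N}$ be the set of the integers $n$ chosen at the successive stages.

*Step 2: comparison with mixtures.* Let $N$ be the number of the first $k$ coordinates which lie in $\{t_1,\dots,t_L\}$. Let $F$ be the event that these $N$ coordinates have distinct values. Under any $Q^{\otimes k}$, given $N$, their values are i.i.d. in a set of size $L$. By Maclaurin's inequality, the probability that they are distinct is largest for the uniform law. Thus

$$Q^{\otimes k}(F\mid N)\le\prod_{0\le i<N}(1-i/L)_+\le e^{-N(N-1)/(2L)}. \tag{7.3}$$

Put $f=N(N-1)/(2L)$ on $F$, and $f=-3\log n$ elsewhere. By (7.3), $\int e^f\,dM\le1+n^{-3}$ for every mixture $M$.

Under $P_n(\cdot\mid G)$, the positions of $t_1,\dots,t_L$ are uniformly distributed. Therefore $F$ holds, $N$ is hypergeometric, and

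$$\mathbb{E}N(N-1)=L(L-1)\frac{k(k-1)}{n(n-1)}.$$

By (3.3) and (7.2),

$$H(P_{n,k}\mid M)\ge(1-n^{-4})\,\frac{(L-1)\,k(k-1)}{2n(n-1)}-3n^{-4}\log n-n^{-3}.$$

Since $k(k-1)\ge k^2/2$ and $40\log2<30$, this is at least $\frac1{30}(k/n)^2\log n$ for large $n$ and all $2\le k\le n$.

Now suppose that $k\sqrt{\log n}/n\to\infty$. Under $P_n(\cdot\mid G)$, the mean $Lk/n$ of $N$ tends to infinity and dominates its variance. So the event $F\cap\{N\ge Lk/(2n)\}$ has $P_{n,k}$-probability tending to one. As $L(k/n)^2\to\infty$, (7.3) shows that its probability tends to zero uniformly over all mixtures. ■

*Proof of Theorem 2.3(b).* At each stage we add a single atom $t=\lceil(1-\mu)n\rceil$, with a weight $|w|\varepsilon$ to be chosen. The total weights of the configurations which contain it zero times and once are

$$Z_0=\mathbb{E}\,\psi\big(\xi_n-(1-\mu)n\big),\qquad Z_1=n\varepsilon z,$$

where $z=\mathbb{E}\,\psi\big(\xi_{n-1}+t-(1-\mu)n-\mu\big)$.

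We have $0<Z_0\le e^{-an}$ for some $a>0$ depending on $\nu$. By the central limit theorem, $z\ge e^{-2n^{0.6}}$ for large $n$. We choose $\varepsilon$ so that $Z_1=Z_0$. Then $\varepsilon$ is exponentially small, as the construction requires. The configurations which contain $t$ at least twice have total weight at most

$$(n\varepsilon)^2=Z_0^2/z^2=o(Z_0).$$

Each of the first two cases therefore has probability tending to $1/2$.

In the first case, we have a sample on a finite alphabet, conditioned on a mean at least one. By the classical conditioning principle ([Cs], [DZ2]), its empirical measure tends to the exponential tilt $\nu'$ of $\nu$ with mean one. In the second case, the other $n-1$ coordinates have a density at most $1/z=e^{o(n)}$ with respect to $\nu^{\otimes(n-1)}$. Their empirical measure thus tends to $\nu$. By exchangeability, for fixed $k$ the law of the first $k$ coordinates tends to

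$$\tfrac12\,\nu^{\otimes k}+\tfrac12\,\nu'^{\otimes k}. \tag{7.4}$$

Take a set $U$ with $\nu(U)\ne\nu'(U)$. Under (7.4), for large $k$ the frequency of $U$ is close to each of these two numbers with probability close to $1/2$. Under any product law $Q^{\otimes k}$, its variance is at most $1/(4k)$. At stage $j$, we can therefore fix $k$ such that (7.4) is at distance more than $1/2-1/j$ from every $Q^{\otimes k}$.

We then choose $n$ so large that $k_n\ge k$ and that the same lower bound holds for $P_{n,k}$. The later stages are taken small enough to preserve it. Since taking marginals does not increase the distance,

$$\inf_Q\|P_{n,k_n}-Q^{\otimes k_n}\|\ge1/2-1/j.$$

Letting $j\to\infty$ completes the proof. ■

## References

[AL] I. Armendáriz and M. Loulakis. *Conditional distribution of heavy tailed random variables on large deviations of their sum.* Stoch. Proc. Appl. 121 (2011), 1138–1147.

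[Au] T. Austin. *Multi-variate correlation and mixtures of product measures.* Kybernetika 56 (2020), 459–499.

[BGK] M. Berta, L. Gavalakis and I. Kontoyiannis. *A third information-theoretic approach to finite de Finetti theorems.* arXiv:2304.05360.

[BH] F. Brandão and A. Harrow. *Quantum de Finetti theorems under local measurements with applications.* Comm. Math. Phys. 353 (2017), 469–506.

[Cs] I. Csiszár. *Sanov property, generalized I-projection and a conditional limit theorem.* Ann. Probab. 12 (1984), 768–793.

[DF1] P. Diaconis and D. Freedman. *Finite exchangeable sequences.* Ann. Probab. 8 (1980), 745–764.

[DF2] P. Diaconis and D. Freedman. *A dozen de Finetti-style results in search of a theory.* Ann. Inst. H. Poincaré Probab. Statist. 23 (1987), 397–423.

[DF3] P. Diaconis and D. Freedman. *Conditional limit theorems for exponential families and finite versions of de Finetti's theorem.* J. Theoret. Probab. 1 (1988), 381–410.

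[DK] A. Dembo and J. Kuelbs. *Refined Gibbs conditioning principle for certain infinite dimensional statistics.* Studia Sci. Math. Hungar. 34 (1998), 107–126.

[DZ1] A. Dembo and O. Zeitouni. *Refinements of the Gibbs conditioning principle.* Probab. Theory Related Fields 104 (1996), 1–14.

[DZ2] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications,* second edition. Springer, 1998.

[ES] F. Eisenbrand and G. Shmonin. *Carathéodory bounds for integer cones.* Oper. Res. Lett. 34 (2006), 564–568.

[GJK] L. Gavalakis, O. Johnson and I. Kontoyiannis. *Finite de Finetti bounds in relative entropy.* arXiv:2407.12921.

[Ja] S. Janson. *Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation.* Probab. Surveys 9 (2012), 103–252.

[Lé1] C. Léonard. *Minimizers of energy functionals under not very integrable constraints.* J. Convex Anal. 10 (2003), 63–88.

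[Lé2] C. Léonard. *Entropic projections and dominating points.* ESAIM Probab. Stat. 14 (2010), 343–381.

[LN] C. Léonard and J. Najim. *An extension of Sanov's theorem: application to the Gibbs conditioning principle.* Bernoulli 8 (2002), 721–743.

[Mo] A. Montanari. *Estimating random variables from random sparse observations.* European Trans. Telecom. 19 (2008), 385–403.

[Ro] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[RT] P. Raghavendra and N. Tan. *Approximating CSPs with global cardinality constraints using SDP hierarchies.* Proc. SODA 2012, 373–387.

[ZY] Z. Zhang and R. W. Yeung. *On characterization of entropy function via information inequalities.* IEEE Trans. Inform. Theory 44 (1998), 1440–1452.
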